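# Edgeworth expansions for typical weighted sums of dependent random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted sums of $n$ dependent random vectors in $\mathbb R^k$, with $k$ fixed and with weights uniform on the unit sphere. Assume that, for some $p\ge2$, the linear functionals of the sample and the normalized error of its empirical covariance matrix have bounded $p$-th moments. We prove that an expansion in Hermite polynomials then holds uniformly on convex sets, with root mean square error $O(n^{-p/\max(4,k+1)+\varepsilon})$. The exponent is optimal for all $p$ and $k$. For isotropic samples that also satisfy a third order correlation condition and have vanishing third moments, the short Edgeworth correction of Bobkov and Ayvazyan keeps its accuracy $O(n^{-3/2})$ when $p>\frac32\max(4,k+1)$. Together with the recent Kannan–Lovász–Simonovits and sharp thin-shell theorems, our results determine the sharp asymptotic constant in the central limit theorem for convex bodies, for the mean Kolmogorov distance.

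## 1. Introduction and Main Results

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^k$, and let $\Phi$ be the standard normal law, with density $\phi$. Write $\mathfrak B$ for the class of convex Borel sets, and put $\rho(\nu)=\sup_{B\in\mathfrak B}|\nu(B)|$ for a signed measure $\nu$. For $\theta\in S^{n-1}$, let $F_\theta$ be the law of
$$S_\theta=\theta_1X_1+\dots+\theta_nX_n .$$
The average over the sphere is denoted by $\mathbb E_\theta$, and $\|\xi\|_\theta=(\mathbb E_\theta\xi^2)^{1/2}$.

Suppose first that the summands are i.i.d., centered and of unit covariance, and put $\beta_s=\mathbb E\|X_1\|^s$. For equal weights, Sazonov [21] bounded $\rho(F_\theta-\Phi)$ by $C(k)\beta_3/\sqrt n$, and lattice laws attain this order. For most weights the order is $\beta_4/n$. This is due to Klartag and Sodin [16] for $k=1$, and to Ayvazyan and Ulyanov [3] in general. When the third moments vanish, Bobkov [7] for $k=1$ and Ayvazyan [2] in general obtained
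$$\mathbb E_\theta\,\rho(F_\theta-G)\le C(k)\,\beta_5\,n^{-3/2},\tag{1.1}$$
where $G$ is a corrected normal law that does not depend on $\theta$.

These proofs factorize the characteristic function. Yet typical weighted sums can be nearly normal without any independence, as was first observed by Sudakov [24]. For $k=1$, Bobkov, Chistyakov and Götze proved the rate $(\log n)/\sqrt n$ for uncorrelated summands under a thin-shell condition [8]. They proved the rate $(\log n)/n$ for symmetric laws under a second order correlation condition [9], and also under a Poincaré inequality [10]. In [11] they expanded mean $L^2$ distances. For log-concave laws the optimal order $1/n$ is now known, with an unspecified constant; see Hu [14] and Klartag [15]. We know of no approximation of $F_\theta$ beyond the order $1/n$ in these settings. Our aim is to find how far the approximation can be taken without independence.

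Regard $X=(X_1,\dots,X_n)$ both as a $k\times n$ matrix and as a vector in $\mathbb R^{kn}$. We call $X$ *isotropic* if this vector has zero mean and unit covariance. Put $\Sigma_X=\frac1n\sum_jX_jX_j^T$. Our basic assumption, for a real number $p\ge2$, is
$$\sup_{u\in\mathbb R^{kn},\,\|u\|=1}\mathbb E|\langle X,u\rangle|^p\le\Lambda,\qquad \mathbb E\|\Sigma_X-I\|^p\le\Lambda n^{-p/2}.\tag{1.2}$$
It requires neither mixing nor smoothness.

Let $H_\alpha$ be the Hermite polynomials, defined by $H_\alpha\phi=(-\partial)^\alpha\phi$. Let $\Psi_{\theta,s}$ be the signed measure with density
$$\phi(z)\sum_{|\alpha|<s}\frac{\mathbb EH_\alpha(S_\theta)}{\alpha!}H_\alpha(z).$$
This is the Edgeworth series arranged by degree, that is, in Gram–Charlier form.

**Theorem 1.** *Assume (1.2). For every $\varepsilon>0$ there is $C=C(k,p,\Lambda,\varepsilon)$ such that*
$$\|\rho(F_\theta-\Psi_{\theta,p})\|_\theta\le C\,n^{-p/\max(4,k+1)+\varepsilon},\tag{1.3}$$
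$$\|\mathbb EH_\alpha(S_\theta)\|_\theta\le C\,n^{-|\alpha|/4}\qquad(|\alpha|<p).\tag{1.4}$$
*Conversely, for all $k\ge1$ and $p\ge2$ there are $\Lambda,c>0$ with the following property. For every large $n$, some isotropic $X$ satisfying (1.2) makes the left side of (1.3) at least $c\,n^{-p/\max(4,k+1)}/\log n$.*

Up to $n^\varepsilon$, the error is therefore that of an empirical measure of $n^{p/2}$ independent points on convex sets [23].

To reduce the expansion to its short form we need one more assumption. Let $Y_1,\dots,Y_{kn}$ be the entries of an isotropic $X$. The *third order correlation condition* requires, for all symmetric arrays $w$,
$$\operatorname{Var}\sum w_{ij}Y_iY_j\le\Lambda\sum w_{ij}^2,\qquad \operatorname{Var}\sum w_{ijl}(Y_iY_jY_l-3\delta_{ij}Y_l)\le\Lambda\sum w_{ijl}^2 .\tag{1.5}$$
The first inequality is the condition of [9]. Define the quartic form
$$\chi(t)=\frac1n\operatorname{Var}\Big(\sum_{j=1}^n\langle t,X_j\rangle^2\Big)-2\|t\|^4,\qquad t\in\mathbb R^k .$$
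Let $G$ and $G_\theta$ have the respective densities
$$\phi+\frac1{8n}\chi(\partial)\phi,\qquad\quad \phi+\frac1{8n}\chi(\partial)\phi+\phi\sum_{|\alpha|=3}\frac{\mathbb ES_\theta^\alpha}{\alpha!}H_\alpha .$$
For i.i.d. summands, $\chi(t)$ is the fourth cumulant of $\langle t,X_1\rangle$, and $G$ is the measure in (1.1). (The correction is printed with the opposite sign in [2]. Our sign agrees with [7].)

**Theorem 2.** *Let $X$ be isotropic and satisfy (1.5), as well as (1.2) with $p>\frac32\max(4,k+1)$. Then*
$$\|\rho(F_\theta-G_\theta)\|_\theta\le C(k,p,\Lambda)\,n^{-3/2}.\tag{1.6}$$
*If all third moments of $X$ vanish, then $G_\theta=G$. If $6\le p<\frac32(k+1)$, the bound (1.6) is false in general, even when the third moments vanish.*

Thus, in contrast with (1.1), the number of moments needed grows with the dimension. We do not decide the borderline value of $p$. For independent summands, Theorem 2 asks for more moments than (1.1) does.

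**Corollary.** *Let $X$ be isotropic and satisfy the Poincaré inequality $\operatorname{Var}f(X)\le C_P\,\mathbb E\|\nabla f(X)\|^2$ for smooth $f$. Then (1.6) holds with a constant $C(k,C_P)$, and for every integer $s\ge1$,*
$$\|\rho(F_\theta-\Psi_{\theta,s})\|_\theta\le C(k,s,C_P)\,n^{-s/4}.$$

The Corollary covers all isotropic log-concave $X$. Indeed, for these $C_P$ is bounded by an absolute constant. This is the Kannan–Lovász–Simonovits (KLS) conjecture, proved in [6, Theorem 1.1] using a criterion of Song and Zhang.

Finally, let $k=1$ and $d_\theta=\sup_x|\mathbb P(S_\theta\le x)-\Phi(x)|$. Put
$$T=\mathbb EX^{\otimes3},\quad b=\mathbb E\|X\|^2X,\quad a=\frac{\operatorname{Var}\|X\|^2}{n}-2,\quad \tau^2=\frac{6\|T\|^2+9\|b\|^2}{n},$$
where $\|T\|$ is the Hilbert–Schmidt norm. For a standard normal variable $Z$, put
$$\Gamma(a,\tau)=\mathbb E\sup_x\Big|\frac{\tau Z}6(x^2-1)+\frac a8(x^3-3x)\Big|\phi(x).$$

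**Theorem 3.** *Let $k=1$. If $X$ is isotropic and satisfies (1.5) and (1.2) with $p>6$, then*
$$\big|\,\mathbb E_\theta d_\theta-\Gamma(a,\tau)/n\,\big|\le C(p,\Lambda)\,n^{-3/2}.\tag{1.7}$$
*Moreover, with suprema over isotropic vectors in $\mathbb R^n$,*
$$\lim_{n\to\infty}\ \sup_{X\text{ uniform on a convex body}}n\,\mathbb E_\theta d_\theta=\Gamma(2,\sqrt{60}),\qquad \lim_{n\to\infty}\ \sup_{X\text{ log-concave}}n\,\mathbb E_\theta d_\theta=\Gamma(6,\sqrt{96}).$$

The simplex is not extremal: it gives the smaller constant $\Gamma(2,\sqrt{24})$. The first limit is approached by simplices with one slightly curved facet. The preprints [6] and [12] are used only in our statements about log-concave laws.

## 2. Notation and auxiliary results

*Notation.* The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, and $|A|$ is the volume of a set $A$. The centered normal density with covariance $\Sigma$ is $\phi_\Sigma$. The $L^q$ norm for a standard Gaussian measure is $\|\cdot\|_q$. Constants $C,c>0$ may depend on $k,p,\Lambda$ and on auxiliary exponents, but not on $n$ or on the law of $X$. We may assume that $n$ is large.

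Let $g$ be standard normal in $\mathbb R^n$, and write $g/\sqrt n=R\theta$. Then $R>0$ is independent of $\theta$, which is uniform on the sphere. Put
$$N=n^{p/2},\qquad r=\lceil p\rceil,\qquad \mathcal X=\{x:\|\Sigma_x-I\|\le1/4\}.$$
Let $\mu$ be the law of $X$ restricted to $\mathcal X$. For $x\in\mathcal X$, each entry of $xy^T$ is a linear functional of $y$ with norm at most $\sqrt{2n}$. Hence (1.2) gives
$$\mathbb P(X\notin\mathcal X)\le \frac CN,\qquad \sup_{x\in\mathcal X}\int\Big\|\frac{xy^T}n\Big\|^p\,d\mu(y)\le \frac CN.\tag{2.1}$$
The matrix $u_x=\Sigma_x^{-1/2}x/\sqrt n$ satisfies $u_xu_x^T=I$.

In place of characteristic functions we use the Hermite expansion in the *weights*. Let $\Pi$ be the orthogonal projection in Gaussian $L^2$ onto the polynomials of degree less than $r$. Define
$$\nu_g(A)=\mu\{x:xg/\sqrt n\in A\},\qquad \psi_g(A)=\Pi\big[\nu_{\cdot}(A)\big](g).$$
Then $\psi_g$ is the signed measure with density
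$$\int\phi_{\Sigma_x}(z)\sum_{|\alpha|<r}\frac{H_\alpha(\Sigma_x^{-1/2}z)H_\alpha(u_xg)}{\alpha!}\,d\mu(x).$$
The absolute value of this density is at most
$$W(g)e^{-\|z\|^2/3},\qquad\text{where }W(g)=C\int(1+\|u_xg\|)^r d\mu(x)\text{ and }\|W\|_2\le C.\tag{2.2}$$

**Lemma 2.1.** *Assume (1.2). For all $q<\infty$, all $\varepsilon>0$ and every Borel set $A\subset\mathbb R^k$,*
$$\|(\nu_g-\psi_g)(A)\|_q\le Cn^\varepsilon\big(\sqrt{|A|/N}+1/N\big).$$

*Proof.* We use Meyer's inequalities in the way Nourdin and Nualart [18] do for the Breuer–Major theorem, and then iterate. Let $L$ be the Ornstein–Uhlenbeck operator, and put $\mathcal R=\nabla^r(-L)^{-r/2}(I-\Pi)$. For $1<q,s<\infty$, with constants independent of the dimension,
$$c\|(I-\Pi)f\|_q\le\|\mathcal Rf\|_q\le C\|f\|_q,\qquad \|\Pi f\|_q\le C\|f\|_s .\tag{2.3}$$
The last bound follows from hypercontractivity and duality. The first two are Meyer's inequalities [20, Theorem 1.5.1] for $F=(-L)^{-r/2}(I-\Pi)f$. The extra term $\|F\|_q$ in those inequalities is at most $C\|\nabla^rF\|_q$. This follows from the Gaussian $L^q$ Poincaré inequality, since $\mathbb E\nabla^jF=0$ for $j<r$.

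For a family $h=(h_x)$ of functions on $\mathbb R^k$, put
$$\mathcal Ah(g)=\int h_x(u_xg)\,d\mu(x),\qquad h'_x(z)=\|\mathcal Rh_x(z)\|^2 .$$
Since $u_xu_x^T=I$, we have $\mathcal R(h_x\circ u_x)=(u_x^T)^{\otimes r}(\mathcal Rh_x)\circ u_x$. Also $\|u_xu_y^T\|_{op}\le\min(1,2\|xy^T/n\|)$. By the arithmetic-geometric mean inequality and (2.1),
$$\|\mathcal R\mathcal Ah(g)\|^2\le\iint\|u_xu_y^T\|_{op}^r\sqrt{h'_x(u_xg)\,h'_y(u_yg)}\,d\mu(x)d\mu(y)\le\frac CN\,\mathcal Ah'(g).$$
Thus, for $q\ge2$,
$$\|(I-\Pi)\mathcal Ah\|_q\le C\big(\|\mathcal Ah'\|_{q/2}/N\big)^{1/2}.\tag{2.4}$$

We may take $q=2^m$ with $m\ge1$. Define
$$h^{(0)}_x(z)=\mathbb I(\Sigma_x^{1/2}z\in A),\qquad h^{(j+1)}=(h^{(j)})',\qquad v=\min(1,|A|+1/N).$$
By (2.3), $\|h'_x\|_s\le C\|h_x\|_{2s}^2$. Induction on $j$ gives $\|h_x^{(j)}\|_s\le Cv^{1/s}$ for all $s\ge1$ and $j\le m$.

Fix $s>1$, and put $e_j=\|\mathcal Ah^{(j)}\|_{q/2^j}$. Then $e_m\le Cv$. For $j<m$, (2.3) and (2.4) give
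$$e_j\le Cv^{1/s}+C(e_{j+1}/N)^{1/2}.$$
Since $1/N\le v\le v^{1/s}$, downward induction yields $e_1\le Cv^{1/s}\le CvN^{1-1/s}$. Now apply (2.4) to $h^{(0)}$, for which $\mathcal Ah^{(0)}=\nu_g(A)$, and choose $s$ close to $1$. ∎

**Lemma 2.2.** *Assume (1.2). Put $c_\alpha=\int H_\alpha\,d\psi_g$, and let $\psi^0_g$ have density $\phi\sum_{|\alpha|<p}c_\alpha H_\alpha/\alpha!$. Then $\psi_g^0$ and $\nu_g$ have the same moments of degree less than $p$, and*
$$\|c_\alpha\|_2\le Cn^{-|\alpha|/4}\quad(|\alpha|<p),\qquad \|\rho(\psi_g-\psi_g^0)\|_2\le Cn^{-p/4}.$$

*Proof.* The moments agree because $\Pi$ fixes polynomials of degree less than $p$.

Put $D_x=\Sigma_x-I$ and $D_{xy}=xy^T/n$. The generating function of the Hermite polynomials gives
$$\sum_{\alpha,\beta}\mathbb E(c_\alpha c_\beta)\frac{z^\alpha w^\beta}{\alpha!\beta!}=\iint e^{(z^TD_xz+w^TD_yw)/2}\sum_{l<r}\frac{(z^TD_{xy}w)^l}{l!}\,d\mu(x)d\mu(y).$$
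Take the part of degree $m$ in each of $z$ and $w$. Set $w=\bar z$, and average over a standard complex Gaussian vector $z$. We have $\mathbb Ez^\alpha\bar z^\beta=\alpha!\,\delta_{\alpha\beta}$ and $\mathbb E\|z\|^{2m}\le C(m+1)^km!$. When $2j+l=m$, we also have $m!/(4^jj!^2l!)\le\binom ml$. Therefore
$$\sum_{|\alpha|=m}\frac{\mathbb Ec_\alpha^2}{\alpha!}\le C(m+1)^{k+r}\sum_{2j+l=m,\ l<r}\iint\|D_x\|^j\|D_y\|^j\|D_{xy}\|^l\,d\mu(x)d\mu(y).$$

Let $\omega$ be the largest of the three norms. It is bounded on $\mathcal X\times\mathcal X$, and $\iint\omega^p\,d\mu\,d\mu\le C/N$ by (1.2) and (2.1). For $m<p$, each integral above is therefore at most $Cn^{-m/2}$. For $m\ge r$, the integrand is at most $4^{r-m}\omega^r\le C4^{-m}\omega^p$. Hence $\sum_{|\alpha|\ge r}\mathbb Ec_\alpha^2/\alpha!\le C/N$.

By (2.2), $d\psi_g/d\Phi$ belongs to $L^2(\Phi)$. The Cauchy–Schwarz inequality and Parseval's identity now give the last claim. ∎

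**Lemma 2.3.** *Let $\nu$ be a finite measure on $\mathbb R^k$, let $\psi$ be a signed measure with density bounded by $K$, and let $N\ge2$. Suppose that every open or closed simplex $\Delta$ satisfies*
$$|(\nu-\psi)(\Delta)|\le K\big(\sqrt{|\Delta|/N}+1/N\big).$$
*Then every bounded $B\in\mathfrak B$ satisfies*
$$|(\nu-\psi)(B)|\le C(k)\,K\,(1+|B|)\,N^{-2/\max(4,k+1)}\log N .$$

*Proof.* A bounded convex set $A$ with nonempty interior lies in a simplex of volume at most $C|A|$, obtained by dilating a largest simplex in its closure. If the interior is empty, $A$ lies in simplices of arbitrarily small volume. In both cases
$$\nu(A)+|\psi|(A)\le CK(|A|+1/N).\tag{2.5}$$
We may therefore assume $|B|>0$. We may also assume $k\ge2$, since intervals are simplices.

Let $B_m$ be the convex hull of independent uniform points $\xi_1,\dots,\xi_m$ of $B$. Let $f_m$ be its expected number of facets. By the theorems of Bárány and Larman [4, 5], uniformly over convex bodies and for $m>k$,
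$$f_m\le C(k)\,m^\gamma,\qquad\gamma=\frac{k-1}{k+1}.$$
The two counts that follow are in the style of Clarkson and Shor [13].

First, $B\setminus B_m$ is covered by the caps that the facets of $B_m$ cut from $B$. Let $V$ be the fraction of the volume of $B$ on a randomly chosen side of the hyperplane through $\xi_1,\dots,\xi_k$. Then $f_m=2\binom mk\mathbb E(1-V)^{m-k}$. For even $m\ge2k+2$, the expected total volume of the caps is
$$2|B|\binom mk\mathbb E\,V(1-V)^{m-k}\le \frac{C|B|}m f_{m/2}\le C|B|m^{\gamma-1},$$
because $V(1-V)^{m/2}\le2/m$. Together with (2.5), this gives
$$\mathbb E|B\setminus B_m|\le C|B|m^{\gamma-1},\qquad \mathbb E|(\nu-\psi)(B\setminus B_m)|\le CK\big(|B|m^{\gamma-1}+m^\gamma/N\big).\tag{2.6}$$

Second, triangulate $B_m$ step by step, joining each new point to the facets visible from it. Each facet is used at most once. A facet of $B_i$ is new only if it contains $\xi_i$, and by symmetry the expected number of such facets is $kf_i/i$. So the expected number of simplices in $B_m$ is at most $Cm^\gamma$.

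Suppose that $M$ simplices make up $B_{2m}\setminus B_m$. This set contains their disjoint interiors and lies in the union of their closures. By the hypothesis and the Cauchy–Schwarz inequality,
$$|(\nu-\psi)(B_{2m}\setminus B_m)|\le K\Big(\sqrt{M\,|B\setminus B_m|/N}+M/N\Big).$$
The expectation of the right side is at most $CK\big(\sqrt{|B|m^{2\gamma-1}/N}+m^\gamma/N\big)$.

Add these bounds for $m=2^j(2k+2)<N$, and apply (2.6) at the first such value with $m\ge N$. The initial polytope $B_{2k+2}$ consists of boundedly many simplices. There are $O(\log N)$ terms in all, and each is at most $CK(1+|B|)\max(N^{-1/2},N^{\gamma-1})$. ∎

For a symmetric tensor $A$ of order $i+j$, let $\|A\|_{i|j}$ be its operator norm as a map from tensors of order $i$ to tensors of order $j$.

**Lemma 2.4.** *Let $X$ be isotropic and satisfy (1.5). Then $\|\mathbb EX^{\otimes3}\|_{1|2}\le C$. The cumulants $\kappa_\alpha(\theta)$ of $S_\theta$ satisfy*
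$$\|\kappa_\alpha\|_\theta\le\frac Cn\ \ (|\alpha|=3),\qquad \|\kappa_\alpha-\mathbb E_\theta\kappa_\alpha\|_\theta\le\frac C{n^{3/2}}\ \ (|\alpha|=4),\qquad \|\kappa_\alpha\|_\theta\le\frac C{n^{3/2}}\ \ (|\alpha|=5).$$

*Proof.* Let $\kappa_m$ be the cumulant tensors of $X\in\mathbb R^{kn}$. For $\xi=\langle X,s\rangle$ and $\eta=\langle X,t\rangle$,
$$\operatorname{Cov}(\xi,\eta^2)=\kappa_3(s,t,t),\qquad \operatorname{Cov}(\xi,\eta^3-3\|t\|^2\eta)=\kappa_4(s,t,t,t),$$
$$\operatorname{Cov}(\xi^2,\eta^2)=\kappa_4(s,s,t,t)+2\langle s,t\rangle^2,$$
$$\operatorname{Cov}(\xi^2,\eta^3-3\|t\|^2\eta)=\kappa_5(s,s,t,t,t)+6\langle s,t\rangle\kappa_3(s,t,t).$$
These identities extend linearly from tensor powers to all symmetric tensors. By (1.5), the left sides are bilinear forms of norm at most $C$. Hence $\|\kappa_3\|_{1|2}$, $\|\kappa_4\|_{1|3}$, $\|\kappa_4\|_{2|2}$ and $\|\kappa_5\|_{2|3}$ are all at most $C$. (Related bounds for log-concave laws appear in [6].)

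For $|\alpha|=m$ we have $\kappa_\alpha(\theta)=\langle A,\theta^{\otimes m}\rangle$. Here $A$ is the symmetrization of a block of $\kappa_m$, so it obeys the same operator bounds. Let $\operatorname{tr}$ denote contraction of two indices. Applying $A$ to the identity matrix gives $\|\operatorname{tr}A\|\le C\sqrt n$. Bounding the rank gives $\|A\|\le C\sqrt n$ for $m=3,4$, and $\|A\|\le Cn$ for $m=5$. For $m=5$ we also have $\|\operatorname{tr}^2A\|\le\sqrt n\,\|\operatorname{tr}A\|\le Cn$.

The Hermite component of $\langle A,g^{\otimes m}\rangle$ of degree $m-2j$ has $L^2$ norm at most $C\|\operatorname{tr}^jA\|$. So $\operatorname{Var}\langle A,g^{\otimes m}\rangle$ is at most $Cn$ for $m=3,4$, and at most $Cn^2$ for $m=5$. Conditioning on $\|g\|$ shows that this variance is at least $n^m\operatorname{Var}_\theta\kappa_\alpha$. Finally, $\mathbb E_\theta\kappa_\alpha=0$ for odd $m$. ∎

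**Lemma 2.5.** *Let $X$ be isotropic.*

*(a) A Poincaré inequality implies (1.5), and (1.2) for every $p\ge2$, with $\Lambda=\Lambda(k,p,C_P)$.*

*(b) If the $X_j$ are independent, $p\ge3$ and $\max_j\mathbb E\|X_j\|^{2p}\le\beta$, then (1.2) and (1.5) hold with $\Lambda=\Lambda(k,p,\beta)$.*

*Proof.* (a) The first variance in (1.5) is at most $4C_P\|w\|^2$. The partial derivatives of the cubic polynomial are $3\sum_{ij}w_{ijl}(Y_iY_j-\delta_{ij})$. So the second variance is at most $36C_P^2\|w\|^2$.

A Poincaré inequality implies $\mathbb E|f-\mathbb Ef|^p\le C\,\mathbb E\|\nabla f\|^p$ for $p\ge2$; see, for example, [10]. Applied to linear $f$, this gives the first part of (1.2), and hence $\mathbb E\|X\|^p\le Cn^{p/2}$. Applied to the entries of $XX^T$, whose gradients have norm at most $2\|X\|$, it gives the second part.

(b) Condition (1.2) follows from Rosenthal's inequality. For (1.5), center the terms $Y_iY_j$ and $Y_iY_jY_l-\delta_{ij}Y_l-\delta_{il}Y_j-\delta_{jl}Y_i$. Terms involving different sets of columns of $X$ are then orthogonal, and each set of columns carries boundedly many terms. ∎

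**Lemma 2.6.** *For all $k\ge1$, $p\ge2$ and large $n$, there is an isotropic $X$ defined on $N_1$ equally likely sample points, where $N\le N_1\le CN$, that satisfies (1.2) with $\Lambda=\Lambda(k,p)$. If $p\ge6$, it also satisfies (1.5) and has vanishing third moments.*

*Proof.* Let $d=\lfloor p/2\rfloor$. There is a vector $\epsilon$ of $kn$ symmetric, $2d$-wise independent signs, defined on at most $Cn^d$ equally likely points [1]. Following the averaging of norms in [17], take $M=\lceil n^{p/2-d}\rceil$ independent Haar orthogonal maps $U_j$ of $\mathbb R^{kn}$. Put $X=U_J\epsilon$, where $J$ is uniform on $\{1,\dots,M\}$ and independent of $\epsilon$. We show that some realization of the maps works.

Let $\varphi(v)=(\mathbb E|\langle\epsilon,v\rangle|^p)^{1/p}$. For a unit vector $v$,
$$\varphi(v)^p\le(kn)^{p/2-d}\,\mathbb E\langle\epsilon,v\rangle^{2d}\le CM .$$
For a unit vector $u$, the $L^p$ norm of $\langle X,u\rangle$ equals $\big(M^{-1}\sum_j\varphi(U_j^Tu)^p\big)^{1/p}$. It is thus a $C$-Lipschitz function of $M$ independent uniform points of the sphere, and its mean is at most $C$. By concentration on products of spheres, it exceeds $C+t$ with probability at most $e^{-ct^2n}$. A union bound over a $\frac12$-net of size $5^{kn}$ gives the first part of (1.2) with probability at least $3/4$.

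After averaging over the maps, $X$ is uniform on the sphere of radius $\sqrt{kn}$, to which Lemma 2.5(a) applies. By Markov's inequality, the second part of (1.2) also holds with probability at least $3/4$. Repeating sample points ensures $N_1\ge N$.

If $d\ge3$, the moments of $\epsilon$ up to order six are those of independent signs, so $\epsilon$ satisfies (1.5). This condition is invariant under rotations. It passes to the mixture because the components have the same moments up to order three. ∎

In the last two lemmas $k=1$.

**Lemma 2.7.** *Let $X$ be isotropic and satisfy (1.5). For every 1-Lipschitz function $f$,*
$$\big|\mathbb E_\theta f(n\,\mathbb ES_\theta^3)-\mathbb Ef(\tau Z)\big|\le Cn^{-1/2}.$$

*Proof.* We may assume $\tau>0$. The variable $U=n^{-1/2}\langle T,g^{\otimes3}\rangle=R^3\,n\,\mathbb ES_\theta^3$ has mean zero and variance $\tau^2$. By Lemma 2.4, $\mathbb E|U-n\,\mathbb ES_\theta^3|\le Cn^{-1/2}$. The Malliavin–Stein bound [19, Theorem 5.1.3] states that
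$$|\mathbb Ef(U)-\mathbb Ef(\tau Z)|\le\tau^{-1}\sqrt{\operatorname{Var}\Theta},\qquad\Theta=\langle\nabla U,\nabla(-L)^{-1}U\rangle .$$

Let $T_i$ be the matrix $(T_{ijl})_{j,l}$, and put $q_i=\langle T_ig,g\rangle-b_i$. Then
$$\Theta=\frac3n\sum_i(q_i+b_i)(q_i+3b_i),\qquad\nabla\Theta=\frac{12}n\sum_i(q_i+2b_i)T_ig .$$
The matrix $M=\sum_iT_i^2=(\langle T_i,T_j\rangle)_{i,j}$ has trace $\|T\|^2$, and $\|M\|_{op}\le C$ by Lemma 2.4. The vector $\sum_iq_iT_ig$ is the sum of $2Mg$ and a Hermite component of degree three, whose second moment is at most $6\|M\|^2$. Also $\mathbb E\|\sum_ib_iT_ig\|^2=\langle Mb,b\rangle$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}\Theta\le Cn^{-2}(\|T\|^2+\|b\|^2)\le C\tau^2/n.\qquad∎$$

Chen and Klartag [12, Theorems 1.1 and 1.2, Corollary 1.3] proved that every isotropic log-concave $X$ in $\mathbb R^n$ satisfies
$$\operatorname{Var}\|X\|^2\le8n,\qquad\|T\|^2\le4n.\tag{2.7}$$
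For uniform laws on convex bodies they proved $\operatorname{Var}\|X\|^2\le4n$. For the simplex, both $\operatorname{Var}\|X\|^2/n$ and $\|T\|^2/n$ tend to $4$, while $b=0$ by symmetry.

For any isotropic $X$, Bessel's inequality gives
$$\|b\|^2\le\operatorname{Var}\|X\|^2.\tag{2.8}$$
We show that all these bounds can be attained asymptotically at the same time.

**Lemma 2.8.** *For each $v<4$ there are isotropic uniform laws on convex bodies in $\mathbb R^n$ with*
$$\liminf\|T\|^2/n\ge4,\qquad\liminf\|b\|^2/n\ge v .$$
*There are also isotropic log-concave laws satisfying these inequalities with $v+4$ in place of $v$.*

*Proof.* We add a coordinate that nearly records the squared norm. This device is akin to the suspension in [6].

Put $m=n-1$. Let $\Delta\subset\mathbb R^m$ be the isotropic regular simplex, with third moment tensor $T_0$, and let $Q(y)=(\|y\|^2-m)/\sqrt m$. Fix $\lambda>0$ and define
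$$\mathcal K=\{(sy,s):\ y\in\Delta,\ 0\le s\le e^{-\lambda Q(y)/n}\}.$$
This body is convex, because $(x,s)\mapsto se^{\lambda Q(x/s)/n}$ is the perspective of a convex function. The map $(y,s)\mapsto(sy,s)$ has Jacobian $s^{n-1}$. So for a uniform point of $\mathcal K$, the vector $y$ has density proportional to $e^{-\lambda Q}$ on $\Delta$, and
$$s=e^{-V/n},\qquad V=\lambda Q(y)+E,$$
where $E$ is standard exponential and independent of $y$.

We first find the limit law of $Q$. Under the uniform law on $\Delta$, $\|y\|^2$ is distributed as $(1+1/n)\sum_{i=1}^n(\xi_i-\bar\xi)^2/\bar\xi^2$, where the $\xi_i$ are i.i.d. standard exponential with average $\bar\xi$. By the delta method, $Q$ converges in law to a centered normal variable of variance $\operatorname{Var}(\xi_1^2-4\xi_1)=4$. All moments of $Q$ are bounded, by the KLS theorem and Lemma 2.5(a).

Let $\ell(\lambda)$ be the logarithm of the mean of $e^{-\lambda Q}$ over $\Delta$. Then $\ell(0)=\ell'(0)=0$. For $\lambda\ge0$ the tilted law is log-concave. By symmetry it is centered with scalar covariance. This covariance is at most $I$, since the mean of $Q$ decreases in $\lambda$. By (2.7), $0\le\ell''\le8$, and so $0\le\ell(\lambda)\le4\lambda^2$.

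Thus the tilting density $e^{-\lambda Q-\ell(\lambda)}$ is bounded in every $L^q$ of the uniform law, uniformly in $n$. It follows that under the tilted law, $Q$ converges with all moments to $N(-4\lambda,4)$.

By symmetry, the isotropic image of $(sy,s)$ is $X=(sy/\sigma,\zeta)$, where $\zeta$ is the standardization of $s$. Since $Q\ge-\sqrt m$, the variable $s$ is bounded. In every $L^q$ we have
$$s=1-V/n+O(n^{-2}),\qquad\|sy\|^2=m+\sqrt m\,Q+O(1).$$
Hence $\sigma\to1$, and
$$\frac{\|b\|^2}n\ge\frac{\operatorname{Cov}(\|X\|^2,\zeta)^2}{n}\longrightarrow\lim\frac{\operatorname{Cov}(Q,V)^2}{\operatorname{Var}V}=\frac{16\lambda^2}{4\lambda^2+1}.$$
The limit exceeds $v$ when $\lambda$ is large.

Next put $P(y)=\langle T_0,y^{\otimes3}\rangle/\|T_0\|^2$. Under the uniform law on $\Delta$ its mean is $1$. Its variance is $O(1/n)$ by (1.5), because $\operatorname{tr}T_0=0$. Therefore $\mathbb E\,s^3P(y)\to1$ on $\mathcal K$, and
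$$\|T\|\ge\sigma^{-3}\|T_0\|\,\mathbb E\,s^3P(y)=(2+o(1))\sqrt n .$$

For the second claim, take the vector $X$ just constructed, in dimension $n-1$. Let $\eta$ be an independent Gamma$(n)$ variable. By [12, Lemma 4.2] and its proof,
$$X'=\big(\eta X/\sqrt{n(n+1)},\ (\eta-n)/\sqrt n\big)$$
is isotropic and log-concave, with
$$T'_{ijl}=\frac{n+2}{\sqrt{n(n+1)}}\,T_{ijl}\quad(i,j,l<n),\qquad T'_{ijn}=\frac{2\delta_{ij}}{\sqrt n}\quad(i,j\le n).$$
Thus $\|T'\|\ge\|T\|$ and $\|b'\|^2\ge\|b\|^2+4n$. ∎

## 3. Proofs of the main theorems

### Proof of Theorem 1

*Step 1: Gaussian weights.* Let $J=[-\log n,\log n]^k$. Discretizing the normals and offsets of half-spaces gives a family $\mathcal F$ of at most $n^{C(k,p)}$ subsets of $J$ with the following property. For every open or closed simplex $\Delta$, there are $A^\pm\in\mathcal F$ with
$$A^-\subset\Delta\cap J\subset A^+,\qquad|A^+\setminus A^-|\le1/N .$$
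Put
$$K_0=\max_{A\in\mathcal F}\frac{|(\nu_g-\psi_g)(A)|}{\sqrt{|A|/N}+1/N}.$$
Lemma 2.1 with a large $q$ gives $\|K_0\|_2\le C|\mathcal F|^{1/q}n^{\varepsilon/4}\le Cn^{\varepsilon/2}$.

By (2.2) and the positivity of $\nu_g$, the restrictions of $\nu_g$ and $\psi_g$ to $J$ satisfy the hypothesis of Lemma 2.3 with $K=2K_0+W$. Gaussian tail bounds and (2.2) give $\|(\nu_g+|\psi_g|)(J^c)\|_2\le Ce^{-c\log^2n}$. Combining these facts with Lemma 2.2, we obtain
$$\|\rho(\nu_g-\psi_g^0)\|_2\le Cn^{-p/\max(4,k+1)+\varepsilon}.\tag{3.1}$$

*Step 2: passage to the sphere.* Put $\eta=R^{-2}-1$. The event $\Omega=\{|\eta|\le n^{-1/2}\}$ is independent of $\theta$ and has probability at least $c$. To bound a function of $\theta$ in mean square, it is therefore enough to do so on $\Omega$.

The dilation $z\mapsto z/R$ preserves $\rho$. It sends $\nu_g$ to the measure $\tilde F_\theta=\mathbb P(S_\theta\in\cdot\,,X\in\mathcal X)$. It sends $\psi_g^0$ to the measure with density
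$$\sum_{|\alpha|<p}\frac{c_\alpha}{\alpha!}R^{-|\alpha|}(-\partial)^\alpha\phi_{(1+\eta)I}.$$
Expand each term by Taylor's formula in $\eta$, keeping the powers $\eta^j$ with $|\alpha|+2j<p$. By the heat equation, each derivative in $\eta$ equals half the Laplacian. The terms kept thus add up to $P\phi$, where $P$ is a polynomial of degree less than $p$.

On $\Omega$, the Hermite coefficients of $P$ of degree $m$, and the $L^1(dz)$ norm of the remainder, are bounded respectively by
$$C\sum_{|\alpha|\le m}|c_\alpha|\,n^{-(m-|\alpha|)/4}\qquad\text{and}\qquad C\sum_{|\alpha|<p}|c_\alpha|\,n^{-(p-|\alpha|)/4}.$$
By Lemma 2.2, these two quantities have $L^2$ norms $O(n^{-m/4})$ and $O(n^{-p/4})$.

The remainder is an integral of derivatives of Gaussian densities of order at least $p$, so its moments of degree less than $p$ vanish. Hence $P\phi$ and $\tilde F_\theta$ have the same moments of degree less than $p$. This identifies $P$:
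$$P=\sum_{|\alpha|<p}\frac{H_\alpha}{\alpha!}\int H_\alpha\,d\tilde F_\theta .$$
Together with (3.1), this proves (1.3) and (1.4) for $\tilde F_\theta$ and its expansion.

*Step 3: removing the truncation.* The measure $F_\theta-\tilde F_\theta$ has mass at most $C/N$. For $|\alpha|<p$, Minkowski's inequality gives
$$\big\|\mathbb E[H_\alpha(S_\theta);X\notin\mathcal X]\big\|_\theta\le C\,\mathbb E\big[(1+\|\Sigma_X\|)^{p/2};X\notin\mathcal X\big]\le C\,\mathbb E\|\Sigma_X-I\|^p\le C/N .$$
This proves (1.3) and (1.4).

*Step 4: optimality for $k\ge3$.* Take $X$ from Lemma 2.6. We use Schmidt's argument [22]. Let $\Psi$ be any signed measure whose density lies between $\phi/2$ and $2\phi$ on the unit ball.

The ball has at least $cN_1^{(k-1)/(k+1)}$ disjoint caps of volume $1/(2N_1)$. The $\Psi$-measure of each cap lies between $c/N_1$ and $1/(2N_1)$. Its $F_\theta$-measure is either $0$ or at least $1/N_1$. So $F_\theta-\Psi$ has absolute value at least $c/N_1$ on every cap, and it has the same sign on at least half of them. The ball stays convex when those caps are removed. Comparing the two convex sets gives
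$$\rho(F_\theta-\Psi)\ge cN_1^{-2/(k+1)}\ge c\,n^{-p/(k+1)}.\tag{3.2}$$
By (1.4), for large $n$ this applies to $\Psi=\Psi_{\theta,p}$ on at least half of the sphere.

*Step 5: optimality for $k\le3$.* Use the same $X$. Put $t=\log n$ and $h(z)=\exp(-z_1^2/2+itz_1)$. The kernel
$$\mathbb E_g\,h(xg/\sqrt n)\,\overline{h(yg/\sqrt n)}$$
is positive, since it is a positive multiple of a centered Gaussian characteristic function. On the diagonal it is at least $c$, because $\|x\|^2=kn$. Therefore
$$\mathbb E_g\Big|\int h(Rz)\,dF_\theta(z)\Big|^2\ge c/N_1 .$$

By (1.2), the coefficients of $\Psi_{\theta,p}$ are bounded uniformly in $\theta$. For $\frac12\le R\le2$, Gaussian integration then gives $|\int h(Rz)\,d\Psi_{\theta,p}|\le Ct^pe^{-t^2/10}$. The other values of $R$ have probability at most $2e^{-cn}$. Both contributions are negligible. Integration by parts in $z_1$ gives
$$\Big|\int h(Rz)\,d(F_\theta-\Psi_{\theta,p})(z)\Big|\le Ct\,\rho(F_\theta-\Psi_{\theta,p}).$$
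Hence $\|\rho(F_\theta-\Psi_{\theta,p})\|_\theta\ge c\,n^{-p/4}/\log n$. ∎

### Proof of Theorem 2

For small $\varepsilon$, the right side of (1.3) is $O(n^{-3/2})$. By (1.4), so are the terms of $\Psi_{\theta,p}$ of degree at least six.

By isotropy, $\mathbb EH_\alpha(S_\theta)$ vanishes for $|\alpha|=1,2$ and equals $\kappa_\alpha(\theta)$ for $|\alpha|=3,4,5$. By Lemma 2.4, at a cost of $O(n^{-3/2})$ we may drop the terms of degree five and replace those of degree four by their spherical means. These means are given by
$$\sum_{|\alpha|=4}\mathbb E_\theta\kappa_\alpha\,\frac{t^\alpha}{\alpha!}=\frac1{24}\Big(\frac{3\,\mathbb E\|X^Tt\|^4}{n(n+2)}-3\|t\|^4\Big)=\frac{\chi(t)}{8(n+2)} .$$
The coefficients of $\chi$ are bounded by (1.2), so replacing $n+2$ by $n$ costs $O(n^{-2})$. What remains is $G_\theta$, which proves (1.6).

If $6\le p<\frac32(k+1)$, take $X$ from Lemma 2.6. For large $n$, the bound (3.2) applies to $\Psi=G$ for every $\theta$. Since $p/(k+1)<3/2$, (1.6) fails. ∎

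The Corollary follows from Lemma 2.5(a). Choose $p$ large in Theorems 1 and 2, and use (1.4) to discard the terms of degree at least $s$.

### Proof of Theorem 3

The distribution function of $G_\theta$ is
$$\Phi(x)-\Big(\frac{\mathbb ES_\theta^3}6(x^2-1)+\frac a{8n}(x^3-3x)\Big)\phi(x).$$
The function $f(z)=\sup_x|\frac z6(x^2-1)+\frac a8(x^3-3x)|\phi(x)$ is 1-Lipschitz. Theorem 2 and Lemma 2.7 therefore give (1.7). By the KLS theorem and Lemma 2.5(a), the constant in (1.7) is absolute on the class of isotropic log-concave laws.

The function $\Gamma$ is convex, and it is even in each argument. It is therefore continuous and nondecreasing in $|a|$ and in $|\tau|$.

For log-concave laws, (2.7) and (2.8) give $|a|\le6$ and $\tau^2\le6\cdot4+9\cdot8=96$. For convex bodies, the bound $\operatorname{Var}\|X\|^2\le4n$ gives $|a|\le2$ and $\tau^2\le6\cdot4+9\cdot4=60$. This proves both upper bounds.

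For the lower bounds, fix $2<v<4$ and take the laws of Lemma 2.8. By (2.8), $a\ge\|b\|^2/n-2$. So the lower limits of the two suprema are at least
$$\Gamma\big(v-2,\sqrt{24+9v}\big)\qquad\text{and}\qquad\Gamma\big(v+2,\sqrt{60+9v}\big).$$
Letting $v\uparrow4$ completes the proof. ∎

## References

1. N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* 7 (1986).
2. S. A. Ayvazyan, On short Edgeworth expansions for weighted sums of random vectors, arXiv:2312.14696.
3. S. A. Ayvazyan, V. V. Ulyanov, A multivariate CLT for "typical" weighted sums with rate of convergence of order $O(1/n)$, arXiv:2112.05815.
4. I. Bárány, Intrinsic volumes and $f$-vectors of random polytopes, *Math. Ann.* 285 (1989).
5. I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35 (1988).
6. P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.
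7. S. G. Bobkov, Edgeworth corrections in randomized central limit theorems, *Lecture Notes in Math.* 2256 (2020).
8. S. G. Bobkov, G. P. Chistyakov, F. Götze, Berry–Esseen bounds for typical weighted sums, *Electron. J. Probab.* 23 (2018).
9. S. G. Bobkov, G. P. Chistyakov, F. Götze, Normal approximation for weighted sums under a second order correlation condition, *Ann. Probab.* 48 (2020).
10. S. G. Bobkov, G. P. Chistyakov, F. Götze, Poincaré inequalities and normal approximation for weighted sums, *Electron. J. Probab.* 25 (2020).
11. S. G. Bobkov, G. P. Chistyakov, F. Götze, Asymptotic expansions and two-sided bounds in randomized central limit theorems, *Lecture Notes in Math.* 2327 (2023).
12. Y. Chen, B. Klartag, Digesting the proof of the sharp thin-shell inequality, arXiv:2607.23307.
13. K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry II, *Discrete Comput. Geom.* 4 (1989).
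14. X. Hu, The optimal rate in the averaged random-marginal central limit theorem for log-concave measures, arXiv:2608.01081.
15. B. Klartag, Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals, arXiv:2610.16740.
16. B. Klartag, S. Sodin, Variations on the Berry–Esseen theorem, *Theory Probab. Appl.* 56 (2012).
17. A. E. Litvak, V. D. Milman, G. Schechtman, Averages of norms and quasi-norms, *Math. Ann.* 312 (1998).
18. I. Nourdin, D. Nualart, The functional Breuer–Major theorem, *Probab. Theory Related Fields* 176 (2020).
19. I. Nourdin, G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.
20. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
21. V. V. Sazonov, On the multi-dimensional central limit theorem, *Sankhyā A* 30 (1968).
22. W. M. Schmidt, Irregularities of distribution IX, *Acta Arith.* 27 (1975).
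23. W. Stute, Convergence rates for the isotrope discrepancy, *Ann. Probab.* 5 (1977).
24. V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of higher dimension, *Dokl. Akad. Nauk SSSR* 243 (1978).
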